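# Sampling Regions for Which Only Distant Frequencies Give Asymptotically Independent DFTs

Claude

*Autonomous unpublished manuscript*

Running Head: Zero-free sampling regions

**ABSTRACT**

For a weakly dependent stationary random field observed at random sites in an expanding region, Discrete Fourier Transforms (DFTs) at "asymptotically distant" frequencies are asymptotically independent. This paper asks for which regions the converse is true. For uniformly distributed sites and a nonzero limiting frequency with positive spectral density, it is true exactly when the Fourier transform of the indicator of the region has no real zero. It is shown that every planar convex region, symmetric or not, has infinitely many real zeros, with a sharp affine invariant bound on the first one. In contrast, the five-dimensional convex set of real $3\times3$ positive definite matrices of unit trace has none: the minimum modulus of its transform on the sphere of radius $R$ is of exact order $R^{-4}$. Zero-free convex regions are also obtained in every dimension $d\ge18$, and zero-free connected polyhedral regions in every dimension $d\ge2$. The convex case is left open in eight dimensions, including $3$ and $4$.

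*AMS subject classification:* Primary 62M30, Secondary 42B10, 60E10, 52A20.

*Keywords and phrases:* Asymptotic independence, Characteristic function, Convex body, DFT, Dirichlet distribution, Null variety, Spatial design.

## 1 Introduction

Frequency domain methods for spatial data rely on a supply of nearly independent DFTs. Bandyopadhyay and Lahiri (2009) studied this supply for data observed in a region $\lambda_n\mathcal D_0\subset\mathbb R^d$, where $\lambda_n\to\infty$. They called two frequency sequences *asymptotically distant* if $\lambda_n\|\omega_{1n}-\omega_{2n}\|\to\infty$. They summarized their limit theorems by saying that, for regions of a general shape, DFTs are asymptotically independent if and only if the frequencies are asymptotically distant, rectangles being a noted exception. In this form the criterion motivates the frequency grid in the empirical likelihood method of Bandyopadhyay, Lahiri and Nordman (2015, Section 2.2).

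The limit theorems show that a *typical* pair of close frequencies gives dependent DFTs. They do not say whether there is any region on which *every* such pair does. For uniformly distributed sites, this amounts to asking whether

$$\phi(z)=\frac1{\mathrm{vol}(\mathcal D_0)}\int_{\mathcal D_0}e^{\iota z\cdot x}\,dx,\qquad z\in\mathbb R^d,\quad \iota=\sqrt{-1},\tag{1.1}$$

can be free of zeros. It cannot if $\mathcal D_0=-\mathcal D_0$, because a bounded integrable function with a positive Fourier transform has a continuous version. Without symmetry, $\phi$ is complex valued and a zero requires two real equations to hold. It is elementary that a union of two intervals can be zero-free, but a sampling region is connected, and is often convex.

Real zeros of $\phi$ for convex regions were studied by Benguria, Levitin and Parnovski (2009). They bounded the zeros for centrally symmetric planar regions, crediting the bound on the first zero to Zastavnyi, and they computed the example of a right triangle. Kobayashi (1989) described the large complex zeros for smooth convex bodies with positive curvature. Whether every convex body has a real zero does not appear to have been settled. The main findings of this paper are as follows.

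(i) For every planar convex region, $\phi$ has infinitely many real zeros. At one of them, $z\cdot x$ varies by at most $4\pi$ over the region, and $4\pi$ is best possible.

(ii) In every dimension $d\ge2$, the converse fails for smooth convex regions with positive curvature, under any smooth sampling density that is positive up to the boundary.

(iii) Nevertheless, there are convex regions for which $\phi$ has no real zero. They are the sets of $3\times3$ positive definite matrices of unit trace over the reals, the complex numbers and the quaternions, of dimensions $d=5,8,14$. For these, $|\phi(z)|$ is at least a constant times $(1+\|z\|)^{-2(d+1)/3}$, and the exponent is sharp.

(iv) Without convexity, connected zero-free regions exist if and only if $d\ge2$. A non-convex quadrilateral suffices in the plane.

(v) On every region there is a non-uniform sampling density, vanishing on the boundary, for which the converse holds.

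Finding (iii) is the principal result. Its proof rests on an energy identity for a third order differential equation, which shows that the symmetric Dirichlet law on a triangle has a zero-free characteristic function whenever its parameter exceeds one.

Section 2 sets out the framework. Section 3 treats regions on which the converse fails, and Section 4 those on which it holds. Some implications are discussed in Section 5, and the proofs are given in Sections 6 and 7.

## 2 Theoretical Framework

### 2.1 Sampling region and design

The stochastic design of Bandyopadhyay and Lahiri (2009) is used. A *region* $\mathcal D_0$ is an open connected subset of $(-1/2,1/2)^d$ that contains the origin and whose boundary meets $O(\epsilon^{1-d})$ cubes of the grid of mesh $\epsilon$. The boundary condition holds for convex sets and for polyhedra. The existence of real zeros of $\phi$ is invariant under invertible affine maps, so examples will be described in any convenient position and scale.

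The sites are $s_j=\lambda_nX_j$, $1\le j\le n$. Here the $X_j$ are iid, independent of the field, with a continuous density $f$ whose support is the closure of $\mathcal D_0$. The design is *uniform* if $f$ is constant on $\mathcal D_0$. The DFT is

$$d_n(\omega)=\lambda_n^{d/2}n^{-1}\sum_{j=1}^nZ(s_j)e^{\iota\omega\cdot s_j}.$$

### 2.2 Regularity conditions and the limit law

Let $Z(\cdot)$ be a zero mean stationary field with integrable autocovariance and continuous spectral density $\psi$. Suppose that its strong mixing coefficient, between sets of volume at most $v$ at distance at least $s$, is bounded by $\gamma_1(s)\gamma_2(v)$, with $\gamma_1$ nonincreasing and $\gamma_2$ nondecreasing. The following conditions are in force throughout.

**ASSUMPTIONS**

(A.1) For some $\delta>0$, $E|Z(0)|^{2+\delta}<\infty$ and $\int_1^\infty s^{d-1}\gamma_1(s)^{\delta/(2+\delta)}ds<\infty$.

(A.2) If $d=1$, $\gamma_2$ is bounded. If $d\ge2$, $\gamma_2(v)=o(v^\kappa)$ with $\kappa=2/[3\max(1,\delta-1)]$.

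(A.3) $\lambda_n\gg n^\epsilon$ for some $\epsilon>0$, and $n/\lambda_n^d\to c_*\in(0,\infty]$.

(A.4) The limiting frequency $\omega$ is nonzero, and $\psi(\omega)>0$.

Write $\hat g(z)=\int e^{\iota z\cdot x}g(x)dx$, and put

$$g=c_*^{-1}\,\mathrm{Var}(Z(0))\,f+(2\pi)^d\psi(\omega)f^2 .\tag{2.1}$$

Let $\omega_{1n},\omega_{2n}\to\omega$ and $z_n=\lambda_n(\omega_{1n}-\omega_{2n})$. Suppose that $z_n\to z\ne0$ or $\|z_n\|\to\infty$. Theorem 4.2 of Bandyopadhyay and Lahiri (2009) states that, for almost every realization of the sites, $(d_n(\omega_{1n}),d_n(\omega_{2n}))$ then converges in law to a centered complex Gaussian pair $(\xi_1,\xi_2)$ with

$$E\xi_j\xi_k=0,\qquad E|\xi_j|^2=\hat g(0),\qquad |E\xi_1\bar\xi_2|=\begin{cases}|\hat g(z)|,&z_n\to z,\\0,&\|z_n\|\to\infty.\end{cases}\tag{2.2}$$

### 2.3 The converse property

**Definition.** The pair $(\mathcal D_0,f)$ has *Property* (E) if, for all $\omega_{1n},\omega_{2n}\to\omega$ with $\liminf\|z_n\|>0$, the two DFTs are asymptotically independent if and only if $\|z_n\|\to\infty$.

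By (2.2),

$$\text{(E) holds}\iff \hat g\text{ has no zero in }\mathbb R^d.\tag{2.3}$$

Indeed, a zero $z$ yields the asymptotically independent pair at $\omega+z/\lambda_n$ and $\omega$. Conversely, if $\|z_n\|\not\to\infty$, then $z_n\to z\neq0$ along a subsequence, and the limit along that subsequence is dependent unless $\hat g(z)=0$.

Under the uniform design, $\hat g/\hat g(0)=\phi$. Thus $|\phi(z)|$ is the limiting absolute correlation, and (E) is a property of the region alone.

## 3 Regions on which the converse fails

### 3.1 Planar convex regions

Let $h(z)=\sup\{z\cdot x:x\in\mathcal D_0\}$. The width function $w(z)=h(z)+h(-z)$ is a norm on $\mathbb R^d$.

**Theorem 3.1.** *Suppose that $d=2$ and that $\mathcal D_0$ is convex.*

*(a) For every integer $k\ge1$, $\phi$ has a real zero with $2\pi k\le w(z)\le2\pi(k+1)$. In particular, (E) fails under the uniform design.*

*(b) If $\mathcal D_0$ is a triangle, $\phi$ has no real zero with $w(z)<4\pi$.*

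For centrally symmetric regions, $\phi$ is real after centering and has such zeros on every ray (cf. Benguria, Levitin and Parnovski (2009), Lemma 4.8). In general the zeros can be isolated, and their directions are located by a parity argument.

### 3.2 Smooth convex regions

**Theorem 3.2.** *Suppose that $d\ge2$ and that $\mathcal D_0$ is convex, with a $C^\infty$ boundary of positive Gaussian curvature. Suppose that $f$ is $C^\infty$ and positive on the closure of $\mathcal D_0$. Then $\hat g$ has infinitely many zeros on every two-dimensional linear subspace of $\mathbb R^d$, and (E) fails.*

For constant $f$, this is close to the asymptotics of Kobayashi (1989). It is included for contrast with the next section.

## 4 Regions on which the converse holds

### 4.1 Convex regions

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or the quaternions, with real dimension $b=1$, $2$ or $4$. The $3\times3$ Hermitian matrices over $\mathbb F$ with trace zero form a Euclidean space of dimension $d=3b+2$, with inner product $\mathrm{Re}\,\mathrm{tr}(xy)$. In this space, define the bounded open convex set

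$$\mathcal K_b=\{x:\ \tfrac13I_3+x\text{ is positive definite}\}.$$

**Theorem 4.1.** *Let $\mathcal D_0=\mathcal K_b$ with $b\in\{1,2,4\}$, so that $d\in\{5,8,14\}$.*

*(a) There are constants $c,C>0$ such that, for all $R\ge0$,*

$$c\,(1+R)^{-2(d+1)/3}\le\min_{\|z\|=R}|\phi(z)|\le C\,(1+R)^{-2(d+1)/3}.\tag{4.1}$$

*In particular, $\phi$ has no real zero, and (E) holds under the uniform design.*

*(b) Convex regions with zero-free $\phi$ exist for $d\in\{5,8,10,13,14,15,16\}$ and for every $d\ge18$.*

**Remark.** With no off-diagonal entries ($b=0$), the same definition gives a triangle, which does have zeros. The positive term that excludes zeros in identity (7.3) below carries the factor $b$. Thus the extremal region of Theorem 3.1 is the borderline member of this family.

### 4.2 Non-convex regions

A *pseudo-triangle* is a simple polygon in which exactly three interior angles are less than $\pi$ and all the others exceed $\pi$.

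**Theorem 4.2.** *(a) Let $\mathcal D_0$ be the interior of a pseudo-triangle with vertices $v_j$. Suppose that no $z\ne0$ satisfies $z\cdot(v_j-v_k)\in2\pi\mathbb Z$ for all $j,k$. Then $\phi$ has no real zero. An example is the quadrilateral with successive vertices*

$$(0,0),\quad(0,1),\quad(-\sqrt2,-\sqrt3),\quad(1,0).\tag{4.2}$$

*(b) For every $d\ge2$ there is a connected polyhedral region that has Property (E) under the uniform design. For $d=1$ no region has it.*

### 4.3 Non-uniform designs

The last result shows that some restriction on $f$ is needed in Section 3.

**Theorem 4.3.** *For every region $\mathcal D_0$ there is a Lipschitz density $f$, positive on $\mathcal D_0$ and zero on its boundary, such that (E) holds for every field, $c_*$ and $\omega$ satisfying (A.1)–(A.4).*

## 5 Some implications of the main results

For uniformly distributed sites on the regions of Theorems 4.1 and 4.2, no frequency grid with spacing of order $\lambda_n^{-1}$ has asymptotically independent neighboring ordinates, however it is rotated or stretched. A method that needs such independence must use a coarser grid, as in Bandyopadhyay, Lahiri and Nordman (2015). The same regions are relevant for gridded data. If the grid increments form the diagonal matrix $\Delta$, Theorem 3.2 of Bandyopadhyay and Lahiri (2009) gives the limiting absolute correlations $|\phi(2\pi\Delta^{-1}\ell)|$, $\ell\in\mathbb Z^d\setminus\{0\}$. No choice of increments makes any of these vanish.

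The results also bear on recovering a function from its block averages. By the Tauberian theorem of Wiener (1932), the translates of an integrable function span a dense subspace of $L^1$ exactly when its Fourier transform has no real zero. Hence a bounded measurable function on $\mathbb R^5$ is determined almost everywhere by its integrals over the translates of $\mathcal K_1$. Equivalently, the location family of uniform laws on these translates is boundedly complete. By Theorem 3.1, no planar convex set has this property. Further, (4.1) and Plancherel's theorem give the stability bound

$$\|u\|_{L^2}\le C\,\|u*\mathbf 1_{\mathcal K_1}\|_{H^4},\qquad u\in L^2(\mathbb R^5),$$

in which the Sobolev index $4$ cannot be lowered.

The least dimension of a zero-free convex region is $3$, $4$ or $5$. The present arguments do not decide which, and they also leave open $d=6,7,9,11,12,17$.

## 6 Proofs of the results from Section 3

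### 6.1 Preliminaries

Let $c,C$ denote generic positive constants. The first lemma is of Borsuk–Ulam type.

**Lemma 6.1.** *Let $w$ be a norm on $\mathbb R^2$ and let $0<s<t$. Let $\Psi$ be a continuous complex function on $\{s\le w\le t\}$ with $\Psi(-z)=\overline{\Psi(z)}$. If $\mathrm{Re}\,\Psi\ge0$ on one boundary curve and $\mathrm{Re}\,\Psi\le0$ on the other, then $\Psi$ has a zero.*

**Proof.** Suppose not. The closed upper half of the annulus is simply connected, so $\Psi$ has a continuous argument $\theta$ there. For $z$ in the annulus on the positive horizontal axis, $\theta(z)+\theta(-z)$ is continuous with values in $2\pi\mathbb Z$. It therefore equals a constant $2\pi m$.

On the boundary arc where $\mathrm{Re}\,\Psi\ge0$, $\theta$ stays within $\pi/2$ of $j\pi$ for one fixed even $j$. Adding its values at the two ends of the arc gives $|2\pi m-2\pi j|\le\pi$, so $m=j$ is even. The same reasoning on the other arc shows that $m$ is odd, a contradiction. ∎

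The second lemma uses the positivity idea behind the criterion of Pólya (1949).

**Lemma 6.2.** *Let $\mathcal D_0$ be the interior of a pseudo-triangle, possibly a triangle, with vertices $v_j$. Then, for all $z\neq0$,*

$$|\phi(z)|\ge c\,\|z\|^{-2}\min_k\sum_j\big[1-\cos\big(z\cdot(v_j-v_k)\big)\big].\tag{6.1}$$

**Proof.** Number the vertices counterclockwise and let $e_j=v_{j+1}-v_j$. By continuity, it is enough to consider $z$ with $z\cdot e_j\ne0$ for all $j$. Green's theorem gives the standard vertex formula

$$\int_{\mathcal D_0}e^{\iota z\cdot x}dx=\sum_ja_je^{\iota z\cdot v_j},\qquad a_j=\frac{\det(e_{j-1},e_j)}{(z\cdot e_{j-1})(z\cdot e_j)}.$$

Clearly $|a_j|\ge c\|z\|^{-2}$. Replacing $z$ by $tz$, multiplying by $t^2$ and letting $t\to0$ shows that $\sum_ja_j=0$.

Call $v_j$ *extreme* if $z\cdot e_{j-1}$ and $z\cdot e_j$ have opposite signs. Let $p$ and $q$ be the numbers of convex and of reflex extreme vertices. Along the boundary, the direction of travel turns through a total angle of $2\pi$. At each vertex it turns by less than $\pi$, positively at convex vertices and negatively at reflex ones. It crosses the line $z^\perp$ exactly at the extreme vertices. Hence $p-q=2$.

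Now $a_j>0$ exactly when $v_j$ is convex and not extreme, or reflex and extreme. The number of such vertices is $(3-p)+q=1$. If $v_k$ is this vertex, then $a_k=\sum_{j\ne k}|a_j|$, and so

$$\mathrm{Re}\sum_ja_je^{\iota z\cdot(v_j-v_k)}=\sum_{j\ne k}|a_j|\big[1-\cos\big(z\cdot(v_j-v_k)\big)\big].$$

This proves (6.1). ∎

### 6.2 Proof of Theorem 3.1

Let $m(z)=[h(z)-h(-z)]/2$, which is odd and continuous. Then $\Psi(z)=e^{-\iota m(z)}\phi(z)$ satisfies $\Psi(-z)=\overline{\Psi(z)}$.

Let $X$ be uniform on $\mathcal D_0$ and suppose that $w(z)=2\pi k$. The density $p$ of $Y=z\cdot X+h(-z)$ is proportional to a chord length of $\mathcal D_0$, and is therefore concave on its support $[0,2\pi k]$. Since $z\cdot X-m(z)=Y-\pi k$,

$$\mathrm{Re}\,\Psi(z)=(-1)^kE\cos Y .$$

Also $E\cos Y\le0$, by the argument of Benguria, Levitin and Parnovski (2009, Lemma 4.6). Indeed, on each period $[2\pi j,2\pi(j+1)]$, let $l$ be the affine function that agrees with $p$ at the two zeros of the cosine. By concavity $(p-l)\cos\le0$ there, while $l\cos$ integrates to zero.

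Thus $\mathrm{Re}\,\Psi$ is alternately nonnegative and nonpositive on the curves $w=2\pi k$. Lemma 6.1 gives a zero between any two consecutive curves, and (2.3) completes part (a).

For part (b), let $\phi(z)=0$. By Lemma 6.2, the three numbers $z\cdot v_j$ are congruent modulo $2\pi$, so $w(z)$ is a positive multiple of $2\pi$. If $w(z)=2\pi$, two of them coincide. Then $p$ is affine and nonconstant on $[0,2\pi]$, so $E\sin Y\ne0$, a contradiction. Hence $w(z)\ge4\pi$. ∎

### 6.3 Proof of Theorem 3.2

The function $g$ is smooth and positive on the closure of $\mathcal D_0$. For a unit vector $u$, let $x(u)$ be the boundary point with outer normal $u$, and let $\mathsf K(u)$ be the Gaussian curvature there. Put $A(u)=(2\pi)^{(d-1)/2}g(x(u))\mathsf K(u)^{-1/2}$ and $\gamma=(d+1)\pi/4$.

Repeated use of the divergence theorem, followed by stationary phase on the boundary (cf. Hörmander (1990), Section 7.7), gives the classical expansion

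$$r^{(d+1)/2}\,\hat g(ru)=A(u)e^{\iota(rh(u)-\gamma)}+A(-u)e^{-\iota(rh(-u)-\gamma)}+O(r^{-1}),$$

uniformly in $u$. With $\Psi=e^{-\iota m}\hat g$, it follows that

$$r^{(d+1)/2}\,\mathrm{Re}\,\Psi(ru)=[A(u)+A(-u)]\cos\big(w(ru)/2-\gamma\big)+O(r^{-1}).$$

Since $A$ is bounded away from zero, $\mathrm{Re}\,\Psi$ has sign $(-1)^k$ on $\{w=2\gamma+2\pi k\}$ for all large $k$. Now apply Lemma 6.1 in the given subspace. ∎

## 7 Proofs of the results from Section 4

### 7.1 Preliminaries

**Lemma 7.1.** *Let $b>0$, and let $(W_1,W_2,W_3)$ have the Dirichlet distribution with all three parameters equal to $b+1$. Let $x_1,x_2,x_3$ be real, with $\sum x_j=0$ and $\sum x_j^2=2$. Put $\chi(r)=E\exp(\iota r\sum x_jW_j)$.*

*(a) $\chi(r)\ne0$ for all $r\ge0$.*

*(b) If $b\ge1$, then $|\chi(r)|\ge c(1+r)^{-2b-2}$ for all $r\ge0$, where $c$ depends only on $b$.*

**Proof.** *Step 1: a differential equation.* Let $F(r)=r^{3b+2}\chi(r)$. In the Dirichlet integral, substitute $y_j=rW_j$. For $s>0$ this gives

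$$\mathcal F(s)\equiv\int_0^\infty e^{-sr}F(r)dr=\frac{\Gamma(3b+3)}{\Gamma(b+1)^3}\prod_{j=1}^3\int_0^\infty y^be^{-(s-\iota x_j)y}dy=\Gamma(3b+3)\prod_{j=1}^3(s-\iota x_j)^{-b-1}.$$

By the normalization of the $x_j$,

$$q(s)\equiv\prod_j(s-\iota x_j)=s^3+s+\iota\tau,\qquad \tau=x_1x_2x_3\in[-1,1].$$

Since $\mathcal F'/\mathcal F=-(b+1)q'/q$, one has $-(q\mathcal F)'=bq'\mathcal F$. Also $F(0)=F'(0)=F''(0)=0$. Uniqueness of Laplace transforms therefore yields

$$F'''+F'+\iota\tau F=\frac br\,(3F''+F),\qquad r>0.\tag{7.1}$$

Put

$$U=|F|^2,\qquad V=|F'|^2,\qquad M(r)=r^{2b}\int_0^rt^{-2b-3}U(t)\,dt .$$

For $r\le1$, $|r\sum x_jW_j|\le\sqrt2<\pi/2$, so that

$$|\chi(r)|\ge\cos\sqrt2>0,\qquad 0\le r\le1.\tag{7.2}$$

In particular, $M(r)>0$ for all $r>0$. Since $F^{(k)}(r)=O(r^{3b+2-k})$ as $r\to0$, all integrals below converge and all boundary terms at zero vanish.

*Step 2: the first identity.* Note that

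$$2\,\mathrm{Re}(F''\bar F)=U''-2V,\qquad 2\,\mathrm{Re}(F'''\bar F)=U'''-3V'.$$

Multiply (7.1) by $2\bar F$ and take real parts. The term containing $\tau$ drops out. With $H=U''-3V+U$, the result is $H'=(b/r)(2H+U'')$, that is,

$$(r^{-2b}H)'=b\,r^{-2b-1}U''.$$

Integrating from zero, and then integrating by parts twice, gives

$$H=\frac brU'+\frac{b(2b+1)}{r^2}U+b(2b+1)(2b+2)M .$$

Since $H=2\,\mathrm{Re}(F''\bar F)-V+U$, this can be written as

$$V+b(2b+1)(2b+2)M=\mathrm{Re}\Big\{\bar F\Big[2F''-\frac{2b}rF'+\Big(1-\frac{b(2b+1)}{r^2}\Big)F\Big]\Big\}.\tag{7.3}$$

The left side is strictly positive for $r>0$, whereas the right side vanishes at any zero of $F$. This proves part (a).

*Step 3: the second identity.* Let $J=\mathrm{Re}(\iota F\overline{F'})$ and $L=|F''|^2+V+2\tau J$. Note that $J'=\mathrm{Re}(\iota F\overline{F''})$. Multiplying (7.1) by $2\overline{F'}$ and by $2\overline{F''}$, and taking real parts, gives respectively

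$$V''-2|F''|^2+2V+2\tau J=\frac br(3V+U)',$$

$$L'=\frac br\big(6|F''|^2+U''-2V\big).$$

By the second relation,

$$L'-\frac{2b}rL=\frac br\big(4|F''|^2-4V-4\tau J+U''\big).$$

Substituting the first relation, one obtains

$$(r^{-2b}L)'=b\,r^{-2b-1}(2V+U)''-2b^2r^{-2b-2}(3V+U)'.$$

Integration by parts, with $G=U-2(b-1)V$, now yields

$$L=\frac br(2V+U)'+\frac b{r^2}G+b(2b+2)\,r^{2b}\int_0^rt^{-2b-3}G(t)\,dt.\tag{7.4}$$

*Step 4: the lower bound.* Let $b\ge1$ and $r\ge1$, and put $N=(U+V+M)^{1/2}$. The constants below depend only on $b$. Since $G\le U$ and $|\tau J|\le|F||F'|$, (7.4) gives

$$|F''|^2\le C(N|F''|+N^2),$$

so that $|F''|\le CN$. Inserting this in (7.3) gives $V+M\le C|F|N$. As $U\le|F|N$, it follows that $N^2\le C|F|N$. Hence

$$|F(r)|\ge cN\ge c\,M(r)^{1/2}\ge c\,r^bM(1)^{1/2}.$$

By (7.2), $M(1)\ge(\cos\sqrt2)^2/(4b+2)$. Therefore $|\chi(r)|\ge c\,r^{-2b-2}$ for $r\ge1$. Together with (7.2), this proves part (b). ∎

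**Remark.** Weighted multiplier identities for the operator on the left of (7.1) are familiar from the Korteweg–de Vries equation (cf. Rosier (1997)). In Step 2, the weight $r^{-2b}$ cancels the integrals of indefinite sign and leaves only $M$.

### 7.2 Proof of Theorem 4.1

Let $X$ be uniform on $\mathcal K_b$, and let $(W_1,W_2,W_3)$ be the diagonal of $\frac13I_3+X$. Its law is classical, and can be found as follows. The positive definite matrices with diagonal $(y_1,y_2,y_3)$ are obtained from those with unit diagonal by multiplying the $(j,k)$ entry by $(y_jy_k)^{1/2}$. Each entry above the diagonal has $b$ real coordinates, so the volume of this slice is proportional to

$$\prod_{j<k}(y_jy_k)^{b/2}=(y_1y_2y_3)^b .$$

Thus $(W_1,W_2,W_3)$ has the Dirichlet distribution of Lemma 7.1.

Conjugation by a unitary matrix over $\mathbb F$ is an isometry that preserves $\mathcal K_b$, and hence preserves $\phi$. By the spectral theorem, any $z\ne0$ may therefore be taken to be $r\,\mathrm{diag}(x_1,x_2,x_3)$, with $r=\|z\|/\sqrt2$ and the $x_j$ as in Lemma 7.1. As $\sum x_j=0$, one has $z\cdot X=r\sum x_jW_j$, so $\phi(z)=\chi(r)$. Since $2b+2=2(d+1)/3$, Lemma 7.1(b) gives the lower bound in (4.1).

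For the upper bound, take $(x_1,x_2,x_3)=(1,0,-1)$. Then $\mathcal F$ is a rational function that vanishes at infinity and has poles of order $b+1$ at $0$ and $\pm\iota$. By partial fractions, $F$ is a combination of $1$ and $e^{\pm\iota r}$ with polynomial coefficients of degree at most $b$. Hence $\chi(r)=O(r^{-2b-2})$. For instance, when $b=1$,

$$\chi(r)=60\,r^{-5}(2r+r\cos r-3\sin r).$$

This proves part (a).

For part (b), a Cartesian product of convex regions is convex, and its function $\phi$ is the product of those of the factors. Each of $5,8,10,13,14,15,16,18,19,20,21,22$ is a sum of terms from $\{5,8,14\}$. Adding multiples of $5$ gives all larger integers. ∎

### 7.3 Proof of Theorem 4.2

Part (a) follows from Lemma 6.2. For the quadrilateral (4.2), the congruences force $z=2\pi(m_1,m_2)$ with integers $m_1,m_2$ such that $m_1\sqrt2+m_2\sqrt3\in\mathbb Z$. Hence $z=0$.

For part (b), a region in $d=1$ is an interval, and its transform has zeros. By taking products, it remains only to construct an example in $d=3$. This is done by stacking prisms.

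*The construction.* Let $P$ be the open quadrilateral (4.2). It is star-shaped, so the bounded open set $P-P$ is star-shaped about $0$. One can therefore choose $a\in\mathbb R^2$ such that, for an integer $k$, $P$ meets $P+ka$ if and only if $|k|\le2$. For $\ell\in(0,1)$, to be chosen below, let

$$T_1=(0,1),\quad T_2=(3,4),\quad T_3=(6,6+\ell),\quad T_4=(8+\ell,9+\ell),$$

and let $T$ be their union. Let $S=\{0,\dots,4\}\cup\{6,\dots,11\}$, and define the prisms

$$[j,s]=(P+sa)\times(T_j+s),\qquad 1\le j\le4,\quad s\in S.$$

These are pairwise disjoint. Indeed, two bases meet only if $|s-s'|\le2$, while the $T_j$ have length at most $1$ and are separated by gaps of length $2$. Let $\mathcal D_0$ be the interior of the closure of the union of the prisms.

*Connectedness.* Write $\sim$ when two prisms share a relatively open piece of a horizontal face. Whenever the indices lie in $S$,

$$[j,s]\sim[j,s+1]\quad(j=1,2,4),\qquad [j,s+2]\sim[j+1,s]\quad(j=1,2,3).$$

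The first relation joins the prisms with $j\ne3$ into six stacks, two for each $j$. These stacks are linked by

$$[1,2]\sim[2,0],\qquad[1,6]\sim[2,4],\qquad[1,8]\sim[2,6],$$

$$[2,4]\sim[3,2]\sim[4,0],\qquad[2,10]\sim[3,8]\sim[4,6].$$

For every $s\in S$, at least one of $s\pm2$ lies in $S$, so each $[3,s]$ is attached to a stack. Hence $\mathcal D_0$ is connected.

*Absence of zeros.* At $(z,t)\in\mathbb R^2\times\mathbb R$, the transform of the indicator of $\mathcal D_0$ is

$$\hat{\mathbf 1}_P(z)\;Q\big(e^{\iota(z\cdot a+t)}\big)\;\hat{\mathbf 1}_T(t),\qquad Q(\zeta)=\sum_{s\in S}\zeta^s .$$

The first factor has no zero, by part (a).

For the second factor, $Q(1)=11$ and $(1-\zeta)Q(\zeta)=1-\zeta^5+\zeta^6-\zeta^{12}$. Four complex numbers of modulus one with sum zero cancel in pairs. The three possible pairings give, respectively,

$$\zeta^5=\zeta^6=1,\qquad \zeta^{12}=\zeta=1,\qquad \zeta^6=\zeta^7=-1 .$$

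None is possible for $\zeta\ne1$. So $Q$ has no zero on the unit circle.

For the third factor, $\hat{\mathbf 1}_T(0)>0$. With $\zeta=e^{\iota t}$,

$$\iota t\,\hat{\mathbf 1}_T(t)=Q_1(\zeta)+e^{\iota\ell t}Q_2(\zeta),$$

where $Q_1=-1+\zeta-\zeta^3+\zeta^4-\zeta^6$ and $Q_2=\zeta^6(1-\zeta^2+\zeta^3)$. The polynomial $Q_2$ has no zero on the unit circle: a zero would satisfy $|1-\zeta|=1$, hence $\zeta^3=-1$, and then $\zeta^2=0$.

Further, $|Q_1|^2-|Q_2|^2$ is a trigonometric polynomial in $t$ of degree exactly $6$. It vanishes on a countable set that does not depend on $\ell$, and every real zero of $\hat{\mathbf 1}_T$ lies in this set. For each $t\ne0$ in the set, the equation $e^{\iota\ell t}=-Q_1(\zeta)/Q_2(\zeta)$ has only countably many solutions $\ell$. Choosing $\ell\in(0,1)$ outside all of these makes the third factor zero-free. ∎

### 7.4 Proof of Theorem 4.3

Let $\rho=\rho_0*\rho_0$, where $\rho_0\ge0$ is smooth, even and not identically zero. Take its support so small that $\rho$ is supported in $\mathcal D_0$. Then $\rho(0)>0$, and $\rho$ and $\rho^2$ have nonnegative Fourier transforms.

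Put $f_0(x)=e^{-\|x\|}\rho(x)$. For $k=1,2$, the transform of $e^{-k\|x\|}$ is a positive multiple of $(k^2+\|z\|^2)^{-(d+1)/2}$. Convolving this with the transform of $\rho^k$ shows that

$$\widehat{f_0^k}(z)\ge c\,(1+\|z\|)^{-d-1},\qquad k=1,2.$$

Let $B$ be a closed ball about $0$ on which $\rho>0$. Let $f_1\ge0$ be a smooth function on $\mathbb R^d$ that is positive exactly on the open set $\mathcal D_0\setminus B$. Take $f$ proportional to $f_0+\epsilon f_1$.

The functions $f_1$, $f_0f_1$ and $f_1^2$ are smooth with compact support, so their transforms are $O((1+\|z\|)^{-d-1})$. Hence, for small $\epsilon>0$, both $\hat f$ and $\widehat{f^2}$ have positive real part on all of $\mathbb R^d$. By (2.1), so does $\hat g$, and the theorem follows from (2.3). ∎
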